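# A Short Proof of Simultaneous Neural Network Approximation for Smooth Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Hon and Yang that ReLU networks of width $\mathcal O(N\log N)$ and depth $\mathcal O(L\log L)$ approximate $f\in C^s([0,1]^d)$ in $\mathcal W^{1,p}$ with error $\mathcal O((NL)^{-2(s-1)/d})$. The proof meets all of their explicit constants, removes the logarithm from the width, and includes $p=\infty$. A single folding network, which computes $\operatorname{dist}(t,\mathbb Z)$ and $t^2-\operatorname{dist}(t,\mathbb Z)^2$, locates the input, reads the stored coefficients and multiplies. The only approximation result we assume is Taylor's theorem.

## 1. Introduction

Neural networks are widely used as trial functions for partial differential equations. The error of such a method splits into approximation, optimization and generalization errors. Since the loss involves derivatives, the first of these must be measured in a Sobolev norm. The main theorem of Hon and Yang [3, Theorem 1.1] bounds it in terms of width and depth at once. For $f$ as below, $N,L\in\mathbb N^+$ and $1\le p<\infty$, it asserts that some ReLU network of width $16s^{d+1}d(N+2)\log_2(8N)$ and depth $27s^2(L+2)\log_2(4L)$ has $\mathcal W^{1,p}$ error at most $85(s+1)^d8^s(NL)^{-2(s-1)/d}$. We prove it in the following form.

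**Theorem 1.1.** *Let $s\ge2$ be an integer, and let $f\in C^s([0,1]^d)$ satisfy $|\partial^\alpha f|\le1$ for all $|\alpha|\le s$. For any $N,L\in\mathbb N^+$ there is a ReLU network $\phi$ of width $8s^{d+1}d(N+2)$ and depth $11s^2(L+2)\log_2(4L)$ such that*
$$\|f-\phi\|_{\mathcal W^{1,p}([0,1]^d)}\le 40\cdot3^d\,8^s\,(NL)^{-2(s-1)/d}\qquad\text{for all }1\le p\le\infty.$$

Each of the three bounds is smaller than its counterpart in [3], so Theorem 1.1 contains that theorem with its constants.

Hon and Yang also have a companion result for $\sigma_2$-networks, in which each neuron applies either the ReLU or its square [3, Theorem 1.4]. Our construction gives its rate as a by-product, without its condition linking $N$, $L$ and $s$. For this variant we do not claim the numerical constants stated in [3].

**Theorem 1.2.** *There is $C=C(s,d)$ such that, for $f,N,L$ as in Theorem 1.1, some $\sigma_2$-network $\phi$ of width $CN$ and depth $CL\log_2(4L)$ satisfies $\|f-\phi\|_{\mathcal W^{n,p}([0,1]^d)}\le C(NL)^{-2(s-n)/d}$ for all integers $1\le n<s$ and all $1\le p\le\infty$.*

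The proof in [3] evaluates local Taylor polynomials using the step-function, point-fitting and squaring networks of Lu, Shen, Yang and Zhang [6]. It then discards strips of width $\delta$ along the cell boundaries, relying on a bound for $\|\phi\|_{\mathcal W^{1,\infty}}$ that is independent of $\delta$ [3, Theorem 3.1]. The derivation of that bound omits the chain-rule factor of the step network, whose slope on the strips is of order $1/\delta$. The strips therefore need a further argument.

The closest complete proof we know is that of Yang, Yang and Xiang [12]; see also [11]. It adds to the machinery of [6] the Bramble–Hilbert lemma, $2^d$ shifted grids, a network approximation of a tensor-product partition of unity, and a gluing step. It gives the same rate in $\mathcal W^{1,\infty}$, but its depth grows like $d^2$, whereas the depth in [3] does not depend on $d$. Sharper rates are known in the uniform norm [7, 9, 13], but those theorems do not control derivatives.

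We keep the local Taylor polynomials and shorten the rest in three ways.

1. **No step network has to be constructed.** The floor function is a difference quotient of the approximate square, which is needed anyway for products.
2. **No bits are extracted one at a time.** A coefficient is read to full precision by one evaluation of the triangle wave.
3. **No partition of unity has to be approximated.** Three more layers give an exact one on $d+1$ shifted grids. It enters each monomial as one more factor, so there is neither an exceptional region nor a gluing network.

Several underlying ideas are due to others. Triangle waves by folding appear in Telgarsky [10]. Their use for squares and products is due to Yarotsky [14], with wide versions in [6] and derivative bounds in [2]. Storing data in the digits of a weight goes back to [1, 15], and periodic activations serve as decoders in [8, 16]. Partitions of unity suppress wrong local values in [4, 12, 16]. Covering the cube by $\mathcal O(d)$ diagonally shifted grids is familiar from Kolmogorov [5], and $\mathcal O(d)$ networks are combined by a median in [7, 9]. No result of these papers is assumed below.

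Section 2 fixes notation and constructs the folding network. Sections 3.1 and 3.2 prove Theorem 1.1, and Section 3.3 proves Theorem 1.2.

## 2. Preliminaries

### 2.1. Deep Neural Networks

Let $\sigma(t)=\max\{t,0\}$. A *network* is an alternating composition of affine maps and coordinatewise applications of $\sigma$, beginning and ending with an affine map. It has *width $W$ and depth $D$* if it has at most $D$ hidden layers, each with at most $W$ neurons. We count sizes by two rules.

- **(R1)** Affine maps are free. Under composition, depths add and the larger width is kept. Side by side, widths add. Carrying a real number through a layer costs two neurons, since $t=\sigma(t)-\sigma(-t)$, and one neuron suffices if $t\ge0$.
- **(R2)** A sum of $L$ networks of width $W$ and depth $D$ in the same $k$ inputs has width $W+2k+2$ and depth $LD$. Indeed, run them one after another while carrying the inputs and the partial sum.

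### 2.2. Sobolev Spaces

The norm $\|u\|_{\mathcal W^{n,p}}$ is the $\ell^p$ norm of the numbers $\|\partial^\alpha u\|_{L^p}$, $|\alpha|\le n$. For a box $E$ we abbreviate $\|u\|_E=\|u\|_{\mathcal W^{1,\infty}(E)}$. For continuous $u$, the bound $\|u\|_E\le C$ means that $|u|\le C$ and that $u$ is $C$-Lipschitz in each variable separately. Clearly
$$\|u\|_{\mathcal W^{1,p}([0,1]^d)}\le(d+1)\|u\|_{[0,1]^d}.\tag{1}$$

### 2.3. An Auxiliary Network

Define
$$Z(t)=\operatorname{dist}(t,\mathbb Z),\qquad S(t)=t^2-Z(t)^2 .$$
Then $0\le S(t)\le t^2$, and $S(t)=2kt-k^2$ on $[k-\frac12,k+\frac12]$ for each integer $k$. From now on $B\ge2$ and $m\ge1$ are integers, and $M=B^m$.

**Lemma 2.1.**

(i) *A network of width $B+1$ and depth $m+1$ computes $(Z(t),S(t))$ for $|t|\le M/2$. Its output is an even function on all of $\mathbb R$.*

(ii) *For $0<\delta\le\frac12$, a network of width $2(B+1)$ and depth $m+1$ computes $\lfloor t\rfloor$ whenever $0\le t\le M/2$ and $t-\lfloor t\rfloor\le1-\delta$.*

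*Proof.* (i) Let $u_j=\operatorname{dist}(t,B^j\mathbb Z)$. Then $u_m=|t|$, $u_0=Z(t)$, and $S(t)=\sum_{j=0}^{m-1}(u_{j+1}^2-u_j^2)$, a sum of nonnegative terms. The first layer computes $|t|=\sigma(t)+\sigma(-t)$. The rest of the network uses only this value, so the output is even.

Since $u_{j+1}\equiv\pm t\pmod{B^j}$, we have $u_j=\operatorname{dist}(u_{j+1},B^j\mathbb Z)$. Cut the range $[0,B^{j+1}/2]$ of $u_{j+1}$ into $B$ equal intervals. On each of them $u_j=\pm(u_{j+1}-\text{const})$. Thus $u_j$ and $u_{j+1}^2-u_j^2$ are continuous functions of $u_{j+1}$ that vanish at $0$ and are affine on each interval. Both are therefore linear combinations of the $B$ neurons $\sigma(u_{j+1}-iB^j/2)$, $0\le i<B$. Use one such layer for each $j=m-1,\dots,0$, with one more neuron for the partial sum.

(ii) The function $S$ has slope $2\lfloor t\rfloor$ on $[t-\frac12,t-\frac12+\delta]$, so
$$\lfloor t\rfloor=\frac{S(t-\frac12+\delta)-S(t-\frac12)}{2\delta}.\qquad\square$$

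## 3. Proof of the Main Results

### 3.1. Approximation Using ReLU Networks

We first state the result in terms of the mesh size $1/K$.

**Theorem 3.1.** *Let $f$ be as in Theorem 1.1, and let $N,L,K\in\mathbb N^+$ satisfy $(K+1)^d\le N^2L^2$. There is a network $\phi$ of width $(d+1)\binom{s+d-1}{d}(5N+10+2s)$ and depth $11s(L+s+2)\log_2(4L)$ such that*
$$\|f-\phi\|_{[0,1]^d}\le10(d+1)^2e^{d/4}4^sK^{1-s}.$$

*Proof of Theorem 1.1.* Put $\Lambda=(NL)^{2/d}$. If $\Lambda<4$, take $\phi=0$, whose error is at most $d+1\le3^d4^{s-1}\Lambda^{1-s}$. Otherwise apply Theorem 3.1 with $K=\lfloor\Lambda\rfloor-1\ge\Lambda/2$. The width is at most $2d\cdot s^d\cdot4s(N+2)$, and the depth bound follows from $L+s+2\le s(L+2)$. By (1), the error is at most
$$5(d+1)^3e^{d/4}8^s\Lambda^{1-s}\le40\cdot3^d8^s\Lambda^{1-s},$$
because $(d+1)^3\le8\cdot2^d$ and $e^{1/4}<\frac32$. $\square$

Theorem 3.1 needs three consequences of Lemma 2.1: a product, a table of coefficients, and a partition of unity.

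**Lemma 3.2 (Products).** *For $1\le k\le M/4$ there is a network $\Pi_k(a_0,\dots,a_k)$ of width $2(B+1)+2k$ and depth $k(m+1)$ such that*
$$\|\Pi_k-a_0a_1\cdots a_k\|_{[-1,1]^{k+1}}\le4k/M,$$
*and $\Pi_k(0,a_1,\dots,a_k)=0$ for all real $a_1,\dots,a_k$.*

*Proof.* Using the network of Lemma 2.1(i) for $S$, set
$$\mu(a,b)=\tfrac4{M^2}\Big[S\big(\tfrac M4(a+b)\big)-S\big(\tfrac M4(a-b)\big)\Big].$$
By evenness, $\mu(0,b)=0$ for every real $b$. On $[-1,1]^2$ both values of $S$ lie in $[0,M^2/4]$, so $|\mu|\le1$. Moreover $\mu(a,b)=ab+\varepsilon(a,b)$ with $\|\varepsilon\|_{[-1,1]^2}\le2/M$, since $Z^2$ is $1$-Lipschitz with values in $[0,\frac14]$.

Let $\Pi_0=a_0$ and $\Pi_j=\mu(\Pi_{j-1},a_j)$. The size and the vanishing property are immediate. On the cube, $|\Pi_j|\le1$, and $E_j=\Pi_j-a_0\cdots a_j$ satisfies $E_j=a_jE_{j-1}+\varepsilon(\Pi_{j-1},a_j)$. As $E_{j-1}$ and $\Pi_{j-1}$ do not depend on $a_j$,
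$$\|E_j\|\le\|E_{j-1}\|+\tfrac2M\big(1+\|E_{j-1}\|\big).$$
By induction, $\|E_j\|\le4j/M\le1$ for $j\le k$. $\square$

**Lemma 3.3 (Tables).** *Let $B^2L^2\le M$, and let $\xi_i\in[-1,1]$ be given for the integers $0\le i<B^2L^2$. There is a network $\Phi$ of width $5(B+1)$ and depth $(m+4)(L+1)$ with $|\Phi(i)|\le1$ and $|\Phi(i)-\xi_i|\le4/M$ for all these $i$.*

*Proof.* Write $i=a+Bb+B^2Lc$ with integers $0\le a<B$, $0\le b<BL$ and $0\le c<L$. Put $\eta_{a,b,c}=(\xi_i+1)/4\in[0,\frac12]$ and
$$\theta_{a,b}=\sum_{k=0}^{L-1}\lfloor M\eta_{a,b,k}\rfloor M^{-k-1}\in[0,1).$$
The fractional part of $M^c\theta_{a,b}$ has the same first base-$M$ digit as $\eta_{a,b,c}$, so the two differ by at most $1/M$. The function $Z$ is $1$-periodic, $1$-Lipschitz, and the identity on $[0,\frac12]$. Hence
$$\Phi(i)=4Z(M^c\theta_{a,b})-1$$
has the required values.

To compute it, use the gate $G(u,n)=\sigma\big(\sigma(u)-\sigma(n)-\sigma(-n)\big)$, of width $3$ and depth $2$. For $u\in[0,1]$ and $n\in\mathbb Z$, it equals $u$ if $n=0$, and $0$ otherwise.

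1. Obtain $a,b,c$ linearly from $i$, $\lfloor i/B\rfloor$ and $\lfloor i/(B^2L)\rfloor$. By Lemma 2.1(ii) with $\delta=1/(B^2L)$, this takes width $4B+6$ and depth $m+1$.
2. Compute $u=M^{c-L}=\sum_{k=0}^{L-1}G(M^{k-L},c-k)$, carrying $a,b,c$. By (R2), this takes width $11$ and depth $2L$.
3. Compute $u_j=G(u,a-j)$ for $0\le j<B$, carrying $b$. This takes width $3B+2$ and depth $2$. Now $u_a=u$, and the other $u_j$ vanish.
4. Compute
$$M^c\theta_{a,b}=M^L\sum_{k=0}^{BL-1}G\Big(\sum_{j=0}^{B-1}\theta_{j,k}u_j,\ b-k\Big).$$
By (R2), applied to $L$ groups of $B$ gates, this takes width $5B+4$ and depth $2L$.
5. Apply $Z$. Since $M^c\theta_{a,b}\le M^L/2$, Lemma 2.1(i) with $mL$ in place of $m$ does this with width $B+1$ and depth $mL+1$.

Every width is at most $5(B+1)$, and the depths add up to $(m+4)(L+1)$. $\square$

For the partition of unity, fix $K\in\mathbb N^+$ and $\delta=\frac1{4(d+1)}$. For $0\le v\le d$ and $1\le i\le d$, let $t_{v,i}=Kx_i+\frac v{d+1}$. Define
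$$b_{v,i}=\sigma\Big(2-\frac{Z(t_{v,i})}\delta\Big),\qquad \chi_v=\sigma\Big(1-\sum_{i=1}^db_{v,i}\Big),\qquad r_v=\sigma\Big(1-\sum_{0\le u<v}\chi_u\Big),\tag{2}$$
the last also for $v=d+1$, and put $w_v=r_v-r_{v+1}$.

**Lemma 3.4 (Partition of unity).** *The functions $w_0,\dots,w_d$ are nonnegative and sum to $1$. If $Z(t_{v,i})\le\delta$ for some $i$, then $w_v(x)=0$. Finally, $|\partial_iw_v|\le8(d+1)K$ almost everywhere.*

*Proof.* For fixed $i$, the numbers $t_{0,i},\dots,t_{d,i}$ are spaced $4\delta$ apart modulo $1$. So $b_{v,i}\ne0$ for at most one $v$. There are $d$ coordinates and $d+1$ shifts, so at every $x$ some $\chi_v$ equals $1$. Thus $1=r_0\ge r_1\ge\dots\ge r_{d+1}=0$, which proves the first claim.

If $Z(t_{v,i})\le\delta$, then $b_{v,i}\ge1$, so $\chi_v=0$ and $r_{v+1}=r_v$.

The functions $b_{0,i},\dots,b_{d,i}$ of $x_i$ are $K/\delta$-Lipschitz and are nonzero on disjoint sets. Hence, almost everywhere, $|\partial_ir_v|\le\sum_u|\partial_ib_{u,i}|\le K/\delta=4(d+1)K$. $\square$

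### 3.2. Proof of Theorem 3.1

**Parameters.** Take $B=N+1$, $\ell=\lfloor\log_2(4L)\rfloor$ and $m=10s\ell$. Put $A=N^2L^2$. By hypothesis $A\ge2^d$ and $A\ge K+1$, and $A\ge4$ because it is a square. Since $B^\ell\ge N2^{\ell-1}\ge NL$,
$$M\ge A^{5s}\ge A^{s+2}A^3A^s\ge4^{s+2}8^dK^s\ge30s^2e^{2d}K^s.\tag{3}$$
In particular $M\ge4s$ and $M\ge4A\ge\max\{B^2L^2,\,2(K+1)\}$. These are the conditions on $M$ needed to apply the lemmas below.

**Local polynomials.** For each $v$, the cells
$$Q_{v,\beta}=\{x\in[0,1]^d:\lfloor t_{v,i}\rfloor=\beta_i\text{ for all }i\},\qquad\beta\in\{0,\dots,K\}^d,$$
partition the cube into nonempty, possibly degenerate, boxes with sides at most $1/K$. On each cell, let $T_v$ be the Taylor polynomial of $f$ of degree $s-1$ at some point $z$ of that cell. Put $C_0=4^se^{d/4}$, so that $d^k/k!\le C_0$ for $k\le s$. Since $\sum_i|x_i-z_i|\le d/K$, Taylor's theorem gives, on each cell,
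$$|f-T_v|\le C_0K^{-s},\qquad|\partial_i(f-T_v)|\le C_0K^{1-s}.\tag{4}$$

Expand this polynomial about the origin. Its $\alpha$-th derivative there is $\sum_{|\gamma|<s-|\alpha|}\partial^{\alpha+\gamma}f(z)(-z)^\gamma/\gamma!$, which has modulus at most $\sum_\gamma1/\gamma!=e^d$. Therefore
$$T_v(x)=\sum_{|\alpha|<s}\frac{e^d}{\alpha!}\,c_{v,\beta,\alpha}\,x^\alpha\quad\text{on }Q_{v,\beta},\qquad|c_{v,\beta,\alpha}|\le1.$$

**The network.** Number the cells by $\iota(\beta)=\sum_i(K+1)^{i-1}\beta_i<B^2L^2$. Let $\Phi_{v,\alpha}$ be the network of Lemma 3.3 for the table with entry $c_{v,\beta,\alpha}$ at position $\iota(\beta)$ and zeros elsewhere. Let $\psi$ be the floor network of Lemma 2.1(ii) with $\delta=\frac1{4(d+1)}$, and put $I_v(x)=\sum_i(K+1)^{i-1}\psi(t_{v,i})$. Write $x^{[\alpha]}$ for the list in which each $x_i$ occurs $\alpha_i$ times. Define
$$\phi(x)=\sum_{v=0}^d\sum_{|\alpha|<s}\frac{e^d}{\alpha!}\,\Pi_{|\alpha|+1}\Big(w_v(x),\ \Phi_{v,\alpha}(I_v(x)),\ x^{[\alpha]}\Big).\tag{5}$$

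**The error.** Fix $v,\beta,\alpha$, and write $k=|\alpha|+1\le s$, $c=c_{v,\beta,\alpha}$ and $\tilde c=\Phi_{v,\alpha}(\iota(\beta))$. At *every* point of $Q_{v,\beta}$,
$$\Pi_k\big(w_v,\Phi_{v,\alpha}(I_v),x^{[\alpha]}\big)=\Pi_k\big(w_v,\tilde c,x^{[\alpha]}\big).\tag{6}$$
Indeed, if $w_v(x)=0$, both sides vanish. Otherwise $Z(t_{v,i})>\delta$ for all $i$, so $I_v(x)=\iota(\beta)$. Thus we never need to differentiate the floor network or the table network.

By Lemmas 3.2 and 3.3, the function
$$(a_0,a_2,\dots,a_k)\longmapsto\Pi_k(a_0,\tilde c,a_2,\dots,a_k)-c\,a_0a_2\cdots a_k$$
has $\mathcal W^{1,\infty}$ norm at most $(4s+4)/M\le6s/M$ on $[-1,1]^k$. Changing $x_i$ by $h$ changes $w_v$ by at most $8(d+1)K|h|$, and changes fewer than $s$ entries of $x^{[\alpha]}$ by $h$. Hence
$$\big\|\Pi_k(w_v,\tilde c,x^{[\alpha]})-w_v\,c\,x^\alpha\big\|_{Q_{v,\beta}}\le\frac{6s}M\big(8(d+1)K+s\big)\le\frac{30s^2(d+1)K}M.$$

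Let $g=\sum_vw_vT_v$, and let $R$ be a box with nonempty interior obtained by intersecting one cell from each of the $d+1$ grids. The weights $e^d/\alpha!$ in (5) sum to at most $(d+1)e^{2d}$. So (6), the last estimate and (3) give
$$\|\phi-g\|_R\le\frac{30s^2e^{2d}(d+1)^2K}{M}\le(d+1)^2K^{1-s}.$$
Also $f-g=\sum_vw_v(f-T_v)$, so the product rule, (4) and Lemma 3.4 give
$$\|f-g\|_R\le\big(1+8(d+1)^2\big)C_0K^{1-s}.$$
Together, $\|f-\phi\|_R\le10(d+1)^2C_0K^{1-s}$. The finitely many boxes $R$ cover the cube up to a null set. Since $f$ and the ReLU network $\phi$ are Lipschitz on the whole cube, the same bound holds for $\|f-\phi\|_{[0,1]^d}$.

**The size.** The sum (5) has $J=(d+1)\binom{s+d-1}d\ge(d+1)^2$ terms. The first $m+1$ layers compute all $Z(t_{v,i})$ and $\psi(t_{v,i})$ and carry $x$. Their width is $3d(d+1)(B+1)+2d\le5J(B+1)$. Three more layers compute (2) and carry $x$ and the $I_v$, with width at most $(d+1)^2+4d+2\le3J$.

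The $J$ terms then run side by side. Each evaluates its table while carrying at most $s$ other arguments, and then forms its product. This takes width $5(B+1)+2s$ per term, so $\phi$ has width $J(5N+10+2s)$. Since $s\ell\ge4$, its depth is at most
$$(m+4)+(m+4)(L+1)+s(m+1)\le(m+4)(L+s+2)\le11s\ell(L+s+2).\qquad\square$$

### 3.3. Approximation Using $\sigma_2$-Networks

*Proof of Theorem 1.2.* Here $C$ denotes constants depending only on $s$ and $d$. As before, take $\phi=0$ if $\Lambda<4$, and otherwise take $K=\lfloor\Lambda\rfloor-1$.

Since $t^2=\sigma(t)^2+\sigma(-t)^2$, fixed-size $\sigma_2$-networks compute products exactly, and hence also the power $\sigma(t)^s$. Replace $\sigma$ by this power in (2), and replace each $\Pi_k$ by the exact product in (5). The resulting network $\phi$ has width $CN$ and depth $CL\log_2(4L)$.

The first two claims of Lemma 3.4 hold with the same proof. Each $\chi_v$ is now of class $C^{s-1}$. Indeed, $Z$ has corners only at half-integers, near which $b_{v,i}$ vanishes, and at integers, near which $\chi_v$ vanishes. Thus $w_v$ is a fixed periodic $C^{s-1}$ function of $Kx$, and $|\partial^\gamma w_v|\le CK^{|\gamma|}$ for $|\gamma|<s$.

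As in (6), $\phi=\sum_vw_v\widetilde T_v$, where $\widetilde T_v$ is $T_v$ with each $c$ replaced by $\tilde c$. Since $w_v$ vanishes near the jumps of $\widetilde T_v$, we have $\phi\in C^{s-1}$. Taylor's theorem and $|c-\tilde c|\le4/M\le K^{-s}$ give $|\partial^\gamma(f-\widetilde T_v)|\le CK^{|\gamma|-s}$ on each cell. Leibniz's rule applied to $f-\phi=\sum_vw_v(f-\widetilde T_v)$ now yields $\|f-\phi\|_{\mathcal W^{n,p}}\le CK^{n-s}\le C\Lambda^{n-s}$. $\square$

## 4. Conclusions

The ReLU approximation theorem of Hon and Yang, with its explicit constants, follows from Taylor's theorem and one folding network. Derivatives are controlled through identity (6), which makes every stored coefficient act as a constant on its whole cell. We have not tried to remove the factor $\log L$ from the depth or to keep the weights small. Both can be done in the uniform norm [7], and it would be interesting to find an equally short argument that does so in Sobolev norms.
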